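\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\T{\mathsf{T}}
\def\Tr{\mathrm{Tr}}
\def\diag{\mathrm{diag}}
\def\MSD{\mathrm{MSD}}
\def\dist{\mathrm{dist}}
\def\cent{\mathrm{cent}}
\def\sync{\mathrm{sync}}
\def\async{\mathrm{async}}
\def\one{\mathbf{1}}
\def\defeq{\triangleq}
\def\eps{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{Asynchronous Adaptation and Learning over Networks: Comparison Analysis with Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Sayed showed that an asynchronous diffusion network with $N$ agents and a small step-size parameter $\nu$ behaves like a centralized stochastic-gradient solution. Their bounds on the gap are $O(\nu^{1+1/N})$ for the mean convergence rate, $O(\nu^{1+1/N^2})$ for the mean-square rate, and at best $O(\nu^{3/2})$ for the steady-state mean-square-deviation (MSD). We determine the optimal exponent in each comparison, with no additional smoothness, moment, or symmetry conditions. Both rates agree to within $O(\nu^2)$ for every $N$. The MSD values agree to within $O(\nu^{1+\min\{1,\gamma_v/2\}})$, where $\gamma_v$ is the H\"older exponent of the noise covariance at the minimizer, and to within $O(\nu^2)$ whenever the gradient noise is Lipschitz in mean square. Each MSD can differ from the known first-order formula by a term of order $\nu^{3/2}$. We compute this term and show that the two solutions share it. We also settle a converse question left open by Zhao and Sayed. There is a primitive batch solution whose fusion moments cannot be reproduced by any partially-connected network. However, the performance of every primitive batch solution can be reproduced on any strongly-connected topology by adjusting the step-sizes.
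\end{abstract}

\begin{IEEEkeywords}
Diffusion adaptation, asynchronous networks, centralized solutions, steady-state performance, Gaussian approximation, copositive matrices.
\end{IEEEkeywords}

\section{Introduction}

In the three-part study \cite{P1,P2,P3}, Zhao and Sayed analyzed diffusion networks whose step-sizes and combination weights are drawn at random at every iteration. The model covers failing links, changing topologies, and agents that are only intermittently active. The third part pairs each such network with a centralized (batch) recursion. Its main result \cite[Lemmas 4--6, Table I]{P3} is that, for $N$ agents and a small step-size parameter $\nu$, the mean and mean-square convergence rates of the two solutions satisfy
\begin{equation}\label{eq:oldrates}
|\rho(\bar{\mathcal B})-\rho(\bar B)|=O(\nu^{1+1/N}),\qquad
|\rho(\mathcal F)-\rho(F_c)|=O(\nu^{1+1/N^2})
\end{equation}
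while their steady-state mean-square-deviations (MSD) satisfy
\begin{equation}\label{eq:oldmsd}
|\MSD^{\dist}-\MSD^{\cent}|=O(\nu^{1+\gamma_o}),\qquad \gamma_o\defeq\tfrac12\min\{1,\gamma_v\}.
\end{equation}
Here $\gamma_v$ is the H\"older exponent of the gradient noise covariance at the minimizer.

The exponents in \eqref{eq:oldrates} approach one as the network grows. For the 100 agents simulated in \cite{P3}, the second bound is $O(\nu^{1.0001})$, whereas the rates themselves differ from one by a multiple of $\nu$. The exponent in \eqref{eq:oldmsd} never exceeds $3/2$, because each MSD is compared with the same first-order formula, and we shall see that this formula can be in error by a multiple of $\nu^{3/2}$. This article answers two questions:
\begin{enumerate}
\item What is the true order of the gap between an asynchronous network and its centralized counterpart?
\item Is every primitive batch solution the counterpart of some partially-connected network? This was left open in \cite[Sec.~IV-B]{P3}.
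\end{enumerate}
Theorem~\ref{th:main} and Lemma~\ref{lem:sharp} answer the first question, as summarized in Table~\ref{tab:summary}. The main step is Theorem~\ref{th:msd}. It identifies the $\nu^{3/2}$ term of the MSD as a Gaussian average that is common to the network and the fusion center. Theorem~\ref{th:converse} answers the second question. The answer is negative if the moments of the fusion coefficients must be matched, and positive if only the performance must be matched and the step-sizes may be changed.

\begin{table}[t]
\renewcommand{\arraystretch}{1.35}
\caption{Performance gaps. No exponent in the last column can be increased.}
\label{tab:summary}
\centering
\begin{tabular}{|l||c|c|}
\hline
\bfseries Gap & \bfseries Bound in \cite{P3} & \bfseries This work\\
\hline\hline
Mean rate, distributed vs.\ centralized & $O(\nu^{1+1/N})$ & $O(\nu^2)$\\ \hline
Mean-square rate, distributed vs.\ centralized & $O(\nu^{1+1/N^2})$ & $O(\nu^2)$\\ \hline
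Mean-square rate, asynchronous vs.\ synchronous & $O(\nu^{1+1/N^2})$ & $O(\nu^2)$\\ \hline
MSD, distributed vs.\ centralized, noise model of \cite{P3} & $O(\nu^{1+\min\{1,\gamma_v\}/2})$ & $O(\nu^{1+\min\{2,\gamma_v\}/2})$\\ \hline
The same, for mean-square Lipschitz noise & $O(\nu^{3/2})$ at best & $O(\nu^2)$\\ \hline
The same, for MSE estimation & $O(\nu^{3/2})$ & $\nu^2\Gamma_k+O(\nu^3)$ at agent $k$\\ \hline
\end{tabular}
\end{table}

Several other works compare distributed and centralized learning. First-order MSD expressions for synchronous networks are developed in \cite{Sayed14}, and a central limit theorem for random weights and decaying step-sizes appears in \cite{Morral}. For doubly-stochastic weights, the bounds in \cite{Koloskova,Pu} confine the effect of the topology to higher-order terms, but they bound the error itself rather than its difference from the centralized error. The closest results are \cite{Versini,LiLeiWu}, both for a fixed symmetric combination matrix. Reference \cite{Versini} expands the stationary bias and variance to first order for four-times differentiable costs, whose minimizers may differ. Reference \cite{LiLeiWu} gives the exact variance for identical scalar quadratic costs. For identical non-quadratic costs on a fixed network, it couples the iterates with their linearization to within $O(\nu)$, which again yields accuracy $O(\nu^{3/2})$ for the MSD. For a single agent, expansions with remainder $O(\nu^2)$ are known when the cost has several additional derivatives \cite{DDB}. Gaussian approximations of the single-agent steady state appear in \cite{Wang,ZhangXie,Seo}. In particular, \cite{Seo} removes the logarithmic factor of \cite{Wang} for bounded additive noise with nonsingular long-run covariance. Here the weights are random and only left-stochastic, and the Hessians are Lipschitz only at the minimizer. The noise may depend on the whole past, may have a singular covariance, and needs only four moments.

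We use several known ideas. Averaging the agents with weights formed from future combination matrices goes back at least to \cite{TBA}; see also \cite{Touri}. Lemma~\ref{lem:gauss} uses the generator form of Stein's method \cite{Barbour,Gotze}, as does \cite{Wang}. The logarithm that this method usually produces \cite{GMS} is removed by a self-bounding argument in the manner of \cite{Bolthausen,Gotze,Raic}. The rate estimates follow from the classical scaling of Gershgorin discs \cite{Wilkinson}, and the counterexample is built on a copositive form of Hildebrand \cite{Hildebrand}.

Throughout, the network is fixed and $\nu$ is sufficiently small. The constants in $O(\cdot)$ may depend on the network, the costs, and the noise parameters, but not on $\nu$ or on time. The longer proofs are collected in the appendices.

\section{Distributed and Centralized Solutions}

\subsection{One Recursion for Four Implementations}

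The agents seek the minimizer $w^o\in\mathbb R^M$ of $\sum_{k=1}^NJ_k(w)$. The complex formulation in \cite{P3} is covered by stacking real and imaginary parts. The asynchronous diffusion strategy is
\begin{subequations}\label{eq:diff}
\begin{alignat}{2}
\bm\psi_{k,i}&=\bm w_{k,i-1}-\bm\mu_k(i)\,[\nabla J_k(\bm w_{k,i-1})+\bm v_{k,i}]&\quad&\text{(adaptation)}\\
\bm w_{k,i}&=\sum_{\ell=1}^N\bm a_{\ell k}(i)\,\bm\psi_{\ell,i}&&\text{(combination)}
\end{alignat}
\end{subequations}
where $\bm v_{k,i}$ is gradient noise. The random matrix $\bm A_i=[\bm a_{\ell k}(i)]$ is left-stochastic: it is nonnegative and its columns add up to one. The centralized solution uses a random probability vector $\bm\pi_i=[\bm\pi_k(i)]$ and runs
\begin{equation}\label{eq:cent}
\bm w_{c,i}=\bm w_{c,i-1}-\sum_{k=1}^N\bm\pi_k(i)\bm\mu_k(i)\,[\nabla J_k(\bm w_{c,i-1})+\bm v_{k,i}].
\end{equation}
As noted in \cite{P3}, this is \eqref{eq:diff} with $\bm A_i=\bm\pi_i\one^\T$ and a common initial iterate. The synchronous versions of \eqref{eq:diff} and \eqref{eq:cent} have deterministic parameters. One analysis of \eqref{eq:diff} therefore covers all four implementations. We write $\bm x_{k,i}\defeq\bm w_{k,i}-w^o$ and stack these errors into $\bm x_i$.

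\subsection{Cost, Asynchronous, and Gradient Noise Models}

Let $\F_i$ be the filtration that contains all variables up to time $i$. The initial iterates have finite fourth moments.

\begin{assumption}[Costs]\label{as:cost}
Each $J_k$ is twice differentiable and is minimized at $w^o$. With $H_k\defeq\nabla^2J_k(w^o)$, it holds for all $w$ that
\begin{equation}
0<\lambda_{\min}I\le\nabla^2J_k(w)\le\lambda_{\max}I,\qquad \|\nabla^2J_k(w)-H_k\|\le\kappa_h\|w-w^o\|.
\end{equation}
\end{assumption}

Let $g_k(x)\defeq\nabla J_k(w^o+x)$ and $r_k(x)\defeq g_k(x)-H_kx$. Then $r_k(0)=0$ and, by the mean-value inequality,
\begin{equation}\label{eq:rlip}
\|r_k(x)-r_k(x')\|\le\kappa_h(\|x\|+\|x'\|)\,\|x-x'\|.
\end{equation}

\begin{assumption}[Asynchronous model]\label{as:async}
\hfill
\begin{enumerate}
\item $\bm\mu_k(i)=\nu\,\bm m_k(i)$ with $0\le\bm m_k(i)\le m_{\max}$. The moments $\bar m_k\defeq\E\bm m_k(i)>0$ and $\E[\bm m_k(i)\bm m_\ell(i)]$ are constants. We write $\bar m_k^{(2)}\defeq\E\bm m_k^2(i)$.
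\item The matrix $S\defeq\E(\bm A_i\otimes\bm A_i)$, with entries $S_{k'\ell',k\ell}=\E[\bm a_{k'k}(i)\bm a_{\ell'\ell}(i)]$, is constant and primitive.
\item For each $i$, the three objects $\bm A_i$, $\{\bm m_k(i)\}_k$, and $(\F_{i-1},\{\bm v_{k,i}\}_k)$ are mutually independent.
\end{enumerate}
\end{assumption}

Thus small step-sizes are obtained by scaling bounded random variables, and our $\nu$ agrees with that of \cite{P3} up to a constant factor. Let $p=[p_{k\ell}]$ be the positive vector with $Sp=p$ and $\one^\T p=1$, and let $P_p$ be the $N\times N$ matrix with entries $p_{k\ell}$. This matrix is symmetric, and $\bar p\defeq P_p\one$ is the Perron vector of the primitive matrix $\bar A\defeq\E\bm A_i$ \cite[Lemmas 2 and 3]{P2}. For \eqref{eq:cent}, primitivity means that $\E\bm\pi_i\bm\pi_i^\T$ has positive entries, and then $P_p=\E\bm\pi_i\bm\pi_i^\T$.

\begin{assumption}[Gradient noise]\label{as:noise}
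Given $\F_{i-1}$, the noises have zero mean, are uncorrelated across agents, and satisfy $\E[\|\bm v_{k,i}\|^4|\F_{i-1}]\le\alpha^2\|\bm x_{k,i-1}\|^4+\sigma_v^4$. Whenever $\|\bm x_{i-1}\|\le1$,
\begin{equation}\label{eq:cov}
\big\|\E[\bm v_{k,i}\bm v_{k,i}^\T|\F_{i-1}]-R_k-T_k(\bm x_{k,i-1})\big\|\le\kappa_v\|\bm x_{i-1}\|^{\gamma_v}+\varsigma_i
\end{equation}
where $R_k\ge0$, $\gamma_v>0$, and $\varsigma_i\to0$ is deterministic. The function $T_k$ is Lipschitz with symmetric matrix values, and satisfies $T_k(0)=0$ and $\Pi^\perp T_k(x)\Pi^\perp=0$. Here $\Pi$ is the orthogonal projector onto the range of $\sum_kR_k$, and $\Pi^\perp\defeq I-\Pi$.
\end{assumption}

The noise model of \cite{P2,P3} is the case $T_k\equiv0$. The exponent that will replace $\gamma_o$ is
\begin{equation}
\boxed{\gamma\defeq\tfrac12\min\{2,\gamma_v\}}
\end{equation}
The term $T_k$ lets us reach $\gamma=1$ in the usual learning setting, where the covariance may vary linearly near $w^o$. Suppose $\bm v_{k,i}$ is the value at $\bm x_{k,i-1}$ of a fresh copy of a random function $\bm v_k(\cdot)$ that is \emph{mean-square Lipschitz}:
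\begin{equation}\label{eq:mslip}
\E\|\bm v_k(x)-\bm v_k(x')\|^2\le L^2\|x-x'\|^2.
\end{equation}
Its covariance $C_k(x)$ is Lipschitz on the unit ball. With $R_k=C_k(0)$ we have $\Pi^\perp\bm v_k(0)=0$ almost surely, so $\|\Pi^\perp C_k(x)\Pi^\perp\|\le L^2\|x\|^2$. Hence \eqref{eq:cov} holds with $\gamma_v=2$ for $T_k(x)=C_k(x)-R_k-\Pi^\perp C_k(x)\Pi^\perp$, extended outside the ball by projecting $x$ onto it.

\section{Performance of the Asynchronous Solutions}

Introduce the aggregate quantities
\begin{equation}\label{eq:agg}
\begin{aligned}
H&\defeq\sum_k\bar p_k\bar m_kH_k,&\qquad r(x)&\defeq\sum_k\bar p_k\bar m_kr_k(x),\\
R&\defeq\sum_kp_{kk}\bar m_k^{(2)}R_k,& T(x)&\defeq\sum_kp_{kk}\bar m_k^{(2)}T_k(x).
\end{aligned}
\end{equation}
None of them depends on $\nu$. Let $\Sigma\ge0$ be the solution of $H\Sigma+\Sigma H=R$, and let $\bm Z\sim\mathcal N(0,\Sigma)$.

\subsection{Fourth-Order Stability and Agreement}

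\begin{lemma}[Stability, agreement, and limiting weights]\label{lem:basic}
Under Assumptions \ref{as:cost}--\ref{as:noise},
\begin{equation}\label{eq:moments}
\limsup_{i\to\infty}\E\|\bm x_{k,i}\|^4=O(\nu^2),\qquad\limsup_{i\to\infty}\E\|\bm x_{k,i}-\bm x_{\ell,i}\|^4=O(\nu^4).
\end{equation}
Moreover, as $n\to\infty$ all columns of $\bm A_i\bm A_{i+1}\cdots\bm A_n$ converge almost surely to one probability vector $\bm\phi_i$, and
\begin{equation}\label{eq:phi}
\bm\phi_i=\bm A_i\bm\phi_{i+1},\qquad\E\bm\phi_i=\bar p,\qquad\E\bm\phi_i\bm\phi_i^\T=P_p.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:basic}.\end{IEEEproof}

The first bound in \eqref{eq:moments} is from \cite{P1}. A vector with the moments \eqref{eq:phi} is constructed in \cite{P3} from auxiliary copies of the combination matrices. We use the matrices of the network itself, so that the $\bm\phi$-weighted average of the iterates is unaffected by the combination step.

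\subsection{Mean and Mean-Square Convergence Rates}

Following \cite{P2,P3}, the rates are those of the error recursion linearized at $w^o$. They are the spectral radii of $\bar{\mathcal B}\defeq\E\bm{\mathcal B}_i$ and $\mathcal F\defeq\E(\bm{\mathcal B}_i\otimes\bm{\mathcal B}_i)$, where
\begin{equation}
\bm{\mathcal B}_i\defeq(\bm A_i^\T\otimes I_M)\,\diag\{I_M-\bm\mu_k(i)H_k\}.
\end{equation}
For \eqref{eq:cent}, these two matrices have the same nonzero eigenvalues as $\bar B\defeq\E\bm B_i$ and $F_c\defeq\E(\bm B_i\otimes\bm B_i)$, where $\bm B_i\defeq I_M-\sum_k\bm\pi_k(i)\bm\mu_k(i)H_k$.

\begin{theorem}[Convergence rates]\label{th:rates}
Under Assumptions \ref{as:cost} and \ref{as:async},
\begin{equation}
\boxed{\rho(\bar{\mathcal B})=1-\nu\lambda_{\min}(H)+O(\nu^2),\qquad\rho(\mathcal F)=1-2\nu\lambda_{\min}(H)+O(\nu^2)}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rates}.\end{IEEEproof}

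\subsection{Long-Term Error Distribution}

The second moments of the errors are driven by expectations of $r_k(x)x^\T$ and $T_k(x)$. These functions need not have Taylor expansions at the origin to the order we require, so we must control the distribution of the errors. Let $\mathcal C$ be the class of real functions on $\mathbb R^M$ that satisfy
\begin{equation}
|f(y)-f(y')|\le(1+\|y\|+\|y'\|)^2\,\|y-y'\|.
\end{equation}
For a fixed $\lambda>0$ and a sequence $b=(b_j)$, define the running average
\begin{equation}\label{eq:avg}
\langle b\rangle_i\defeq\lambda\nu\sum_{j=1}^i(1-\lambda\nu)^{i-j}\,b_{j-1}.
\end{equation}

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Under Assumptions \ref{as:cost}--\ref{as:noise}, for every agent $k$,
\begin{equation}\label{eq:Theta}
\Theta\defeq\sup_{f\in\mathcal C}\ \limsup_{i\to\infty}\Big|\big\langle\E f(\bm x_{k,\cdot}/\sqrt\nu)\big\rangle_i-\E f(\bm Z)\Big|=O(\nu^{\gamma-1/2}).
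\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:gauss}.\end{IEEEproof}

For $\gamma=1$ the error is $O(\sqrt\nu)$, with no logarithmic factor, even when $R$ is singular.

\subsection{Steady-State MSD}

The assumptions do not force $\E\|\bm x_{k,i}\|^2$ to converge. We write $\MSD_k$ for any of its limit points as $i\to\infty$. The statements below hold for all of them.

\begin{theorem}[Steady-state MSD]\label{th:msd}
Under Assumptions \ref{as:cost}--\ref{as:noise}, every agent satisfies $\MSD_k=\Psi(\nu)+O(\nu^{1+\gamma})$, where
\begin{equation}\label{eq:Psi}
\boxed{\Psi(\nu)\defeq\frac\nu2\Tr(H^{-1}R)+\E\Big[\frac\nu2\Tr\big(H^{-1}T(\bm z)\big)-\bm z^\T H^{-1}r(\bm z)\Big],\qquad\bm z\defeq\sqrt\nu\,\bm Z}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:msd}.\end{IEEEproof}

The first term in \eqref{eq:Psi} is the formula of \cite{P2,P3} in real coordinates. The second term is $O(\nu^{3/2})$ and cannot be dropped in general. For example, take $N=M=1$, $\bm m_1(i)=1$, additive standard Gaussian noise, and $J_1'(w)=w+w|w|/(1+|w|)$. The Hessian is Lipschitz with values in $[1,2]$, and Theorem~\ref{th:msd} gives
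\begin{equation}
\MSD=\frac\nu2-\frac{\nu^{3/2}}{\sqrt\pi}+O(\nu^2).
\end{equation}
Comparing each solution with the first-order formula therefore cannot give an exponent above $3/2$. On the other hand, suppose that
\begin{equation}\label{eq:smooth}
r_k(x)-r_k(-x)=O(\|x\|^3),\qquad T_k(x)+T_k(-x)=O(\|x\|^2),
\end{equation}
as happens when $J_k$ is $C^4$ near $w^o$ and $T_k$ is $C^2$ near zero. Since $\bm z$ and $-\bm z$ have the same distribution, the second term in \eqref{eq:Psi} is then $O(\nu^2)$.

\section{Comparison I: Distributed vs.\ Centralized Strategies}

\subsection{Comparing Performance}

As in \cite{P3}, the two solutions share the costs, the noise model, and the step-size moments, and their weights are related by
\begin{equation}\label{eq:match}
\E\bm\pi_i\bm\pi_i^\T=P_p.
\end{equation}
This implies $\E\bm\pi_i=\bar p$. Every network has such a counterpart, obtained by drawing the $\bm\pi_i$ independently with the distribution of $\bm\phi_1$.

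\begin{theorem}[Matching performance]\label{th:main}
Under Assumptions \ref{as:cost}--\ref{as:noise} and condition \eqref{eq:match}, for every agent $k$,
\begin{equation}\label{eq:main}
\boxed{\begin{gathered}
|\rho(\bar{\mathcal B})-\rho(\bar B)|=O(\nu^2),\qquad|\rho(\mathcal F)-\rho(F_c)|=O(\nu^2)\\
|\MSD_k^{\dist}-\MSD^{\cent}|=O(\nu^{1+\gamma})
\end{gathered}}
\end{equation}
In particular, all three gaps are $O(\nu^2)$ when $\gamma_v\ge2$ or when \eqref{eq:mslip} holds.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:match}, the quantities \eqref{eq:agg} coincide for the two solutions, and so do $\Sigma$ and $\Psi(\nu)$. Apply Theorems \ref{th:rates} and \ref{th:msd} to each solution and subtract.
\end{IEEEproof}

\begin{lemma}[Optimality of the exponents]\label{lem:sharp}
For every $\gamma_v>0$, none of the three exponents in \eqref{eq:main} can be increased, even when $T_k\equiv0$.
\end{lemma}
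\begin{IEEEproof}See Appendix~\ref{app:sharp}.\end{IEEEproof}

Within the noise model of \cite{P3}, the bound \eqref{eq:oldmsd} is thus improved for every $\gamma_v>1$, and it cannot be improved for $\gamma_v\le1$. The example for $\gamma_v<2$ has a covariance that is discontinuous away from $w^o$, which that model permits. Under \eqref{eq:mslip}, the exponent is $2$ even if the covariance varies linearly at $w^o$.

\subsection{Constructing Networks from Batch Solutions}

We now start from a primitive batch solution. The question in \cite[Sec.~IV-B]{P3} is phrased in two ways: whether some partially-connected network satisfies \eqref{eq:match}, and whether some partially-connected network has equivalent performance. The answers differ once the step-sizes may be adjusted.

\begin{theorem}[Converse construction]\label{th:converse}
\hfill
\begin{enumerate}
\item There is a primitive batch solution with $N=5$ such that every network satisfying Assumption~\ref{as:async} and \eqref{eq:match} is fully connected, i.e., all entries of $\bar A$ are positive.
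\item Take any primitive batch solution under Assumptions \ref{as:cost}--\ref{as:noise}, and any fixed primitive left-stochastic matrix $A$ with Perron vector $\bar q$. Let the network use $\bm A_i=A$, and let agent $k$ draw its step-size locally from the distribution of $\bm\pi_k(i)\bm\mu_k(i)/\bar q_k$. Then \eqref{eq:main} holds.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1 is proved in Appendix~\ref{app:converse}. In part 2, the network has $P_p=\bar q\bar q^\T$. Its weights in \eqref{eq:agg} are therefore $\bar m_k\E\bm\pi_k(i)$ and $\bar m_k^{(2)}\E\bm\pi_k^2(i)$, which are those of the batch solution. Theorems \ref{th:rates} and \ref{th:msd} give the claim.
\end{IEEEproof}

A matrix $A$ as in part 2 exists on every strongly-connected graph in which agents may use their own iterates.

\section{Comparison II: Asynchronous vs.\ Synchronous Networks}

The synchronous counterpart of \eqref{eq:diff} uses $\bar A$ and the step-sizes $\nu\bar m_k$. It has the same $H$, $r$, and $\bar{\mathcal B}$. In $R$ and $T$, the weights $p_{kk}\bar m_k^{(2)}$ become $\bar p_k^2\bar m_k^2$.

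\begin{corollary}[Effect of asynchronous events]
Under Assumptions \ref{as:cost}--\ref{as:noise},
\begin{align}
|\rho(\mathcal F_{\async})-\rho(\mathcal F_{\sync})|&=O(\nu^2),\label{eq:asyncrate}\\
\MSD_{k,\async}-\MSD_{k,\sync}&=\Psi_{\async}(\nu)-\Psi_{\sync}(\nu)+O(\nu^{1+\gamma}).\label{eq:asyncmsd}
\end{align}
If $\gamma=1$ and \eqref{eq:smooth} holds, the right-hand side of \eqref{eq:asyncmsd} equals
\begin{equation}
\frac\nu2\sum_{\ell=1}^N\big(p_{\ell\ell}\bar m_\ell^{(2)}-\bar p_\ell^2\bar m_\ell^2\big)\Tr(H^{-1}R_\ell)+O(\nu^2).
\end{equation}
\end{corollary}
\begin{IEEEproof}Apply Theorems \ref{th:rates} and \ref{th:msd} to both networks.\end{IEEEproof}

Bound \eqref{eq:asyncrate} replaces the bound $O(\nu^{1+1/N^2})$ of \cite[Lemma 7]{P3}. It is attained by a single agent with $H_1=1$, for which the gap is $\nu^2(\bar m_1^{(2)}-\bar m_1^2)$. The first-order loss in MSD found in \cite{P3} remains. By \eqref{eq:asyncmsd}, a network and a fusion center suffer the same loss to within $O(\nu^{1+\gamma})$.

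\section{A Case Study: MSE Estimation}

For mean-square-error (MSE) costs, the coefficient of $\nu^2$ in the MSD gap can be computed. Agent $k$ observes $\bm d_k(i)=\bm u_{k,i}w^o+\bm n_k(i)$ and uses the instantaneous gradient of $J_k(w)=\frac12\E(\bm d_k(i)-\bm u_{k,i}w)^2$. The row regressors and the zero-mean noises are i.i.d.\ over time and mutually independent, with finite eighth and fourth moments, respectively. Let $H_k=\E\bm u_{k,i}^\T\bm u_{k,i}>0$ and $\sigma_{n,k}^2=\E\bm n_k^2(i)>0$. The conditional covariance of the gradient noise is $R_k=\sigma_{n,k}^2H_k$ plus a fixed linear function of $\bm x_{k,i-1}\bm x_{k,i-1}^\T$. Hence $r_k=0$, $T_k=0$, and $\gamma=1$. Define
\begin{align}
\Omega_{k\ell}&\defeq1_{\{k=\ell\}}\bar m_k^{(2)}R_k-\bar m_kH_k\Sigma-\bar m_\ell\Sigma H_\ell,\\
\Delta_{k\ell}&\defeq\sum_{n=1}^\infty\sum_{k',\ell'}\big([S^n]_{k'\ell',k\ell}-p_{k'\ell'}\big)\,\Omega_{k'\ell'}.
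\end{align}

\begin{theorem}[Exact second-order gap]\label{th:mse}
Under Assumption~\ref{as:async} and \eqref{eq:match}, we have $\MSD_k^{\dist}-\MSD^{\cent}=\nu^2\Gamma_k+O(\nu^3)$, where
\begin{equation}\label{eq:Gamma}
\Gamma_k\defeq\Tr(\Delta_{kk})-\sum_{k',\ell'}p_{k'\ell'}\,\bar m_{k'}\Tr(H^{-1}H_{k'}\Delta_{k'\ell'}).
\end{equation}
If $\bar m_kH_k$ is the same for all agents, then
\begin{equation}\label{eq:lower}
\sum_k\bar p_k\Gamma_k\ge\frac12\sum_{k'}\bar m_{k'}^{(2)}\Tr(R_{k'})\sum_{k,\ell}p_{k\ell}\,\E[\bm a_{k'k}(i)-\bm a_{k'\ell}(i)]^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:mse}.\end{IEEEproof}

The right-hand side of \eqref{eq:lower} vanishes only if the columns of $\bm A_i$ are almost surely equal, in which case the network is itself a fusion center. For \emph{every} other network and every step-size distribution, the choice $H_k=I/\bar m_k$ gives some agent a gap of exact order $\nu^2$.

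\section{Conclusion}

We found the optimal orders in the comparison of asynchronous diffusion networks with centralized solutions. The convergence rates agree up to $O(\nu^2)$ for any number of agents, and so do the MSD values when the gradient noise is mean-square Lipschitz. The fusion moments of a batch solution may force a fully-connected topology, but its performance does not. Our estimates concern a fixed network with a common minimizer, and we have not tracked how the constants grow with the size of the network.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

In the appendices we drop the boldface. The symbols $c$ and $C$ denote positive constants that do not depend on $\nu$ or on time, $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable, and $o(1)$ refers to $i\to\infty$ with $\nu$ fixed. With $\xi_{k,i}\defeq m_k(i)[g_k(x_{k,i-1})+v_{k,i}]$, recursion \eqref{eq:diff} reads
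\begin{equation}\label{eq:err}
x_{k,i}=\sum_\ell a_{\ell k}(i)\,(x_{\ell,i-1}-\nu\xi_{\ell,i}).
\end{equation}

Write $x_{\ell,i-1}-\nu\xi_{\ell,i}=a+b$ with $b=-\nu m_\ell(i)v_{\ell,i}$. For small $\nu$ we have $\|a\|\le(1-\nu m_\ell(i)\lambda_{\min})\|x_{\ell,i-1}\|$. Also
\[
\|a+b\|^4\le\|a\|^4+4\|a\|^2a^\T b+8\|a\|^2\|b\|^2+3\|b\|^4,
\]
and the second term has zero mean. By Jensen's inequality in \eqref{eq:err}, the sequence $e(i)\defeq\max_k\E\|x_{k,i}\|^4$ satisfies
\[
e(i)\le(1-c\nu+C\nu^2)\,e(i-1)+C\nu^2\sqrt{e(i-1)}+C\nu^4\le(1-c\nu/2)\,e(i-1)+C\nu^3.
\]
This gives the first bound in \eqref{eq:moments}.

Let $e_k$ denote the basis vectors, and put $\Phi_{j,i}\defeq A_j\cdots A_i$ and $\delta_{j,i}\defeq\max_{k,\ell}\|\Phi_{j,i}(e_k-e_\ell)\|_1\le2$. Choose $n_0$ such that all entries of $S^{n_0}$ are at least $c_0>0$. A product $\Phi$ of $n_0$ consecutive matrices satisfies
\[
\tfrac12\E\|\Phi(e_k-e_\ell)\|_1=1-\E\sum_n\min\{\Phi_{nk},\Phi_{n\ell}\}\le1-\E\,\Phi_{1k}\Phi_{1\ell}\le1-c_0.
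\]
Any $y$ with $\one^\T y=0$ is $\|y\|_1$ times a convex combination of the vectors $(e_k-e_\ell)/2$, so $\E\|\Phi y\|_1\le(1-c_0)\|y\|_1$. Iterating over independent blocks and using $\delta_{j,i}^4\le8\delta_{j,i}$, we find $\theta<1$ such that
\begin{equation}\label{eq:delta}
\|\delta_{j,i}\|_{L^4}\le C\theta^{i-j}.
\end{equation}
The convex hulls of the columns of $\Phi_{j,i}$ are nested in $i$, and their diameters tend to zero by \eqref{eq:delta}. Their common point is $\phi_j$. Clearly $\phi_j=A_j\phi_{j+1}$, and $\E(\phi_j\otimes\phi_j)=\lim_nS^n(e_1\otimes e_1)=p$. This proves \eqref{eq:phi}. By Assumption~\ref{as:async},
\begin{equation}\label{eq:indep}
\phi_j\text{ and }\delta_{j,i}\text{ are independent of }(\F_{j-1},\{\xi_{k,j}\}_k).
\end{equation}

Finally, let $D_i\defeq\nu^{-1}\max_{k,\ell}\|x_{k,i}-x_{\ell,i}\|$ and $V_i\defeq\max_k\|\xi_{k,i}\|$. Iterating \eqref{eq:err} gives
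\begin{equation}\label{eq:D}
D_i\le\delta_{1,i}D_0+\sum_{j=1}^i\delta_{j,i}V_j.
\end{equation}
Since $\limsup_j\|V_j\|_{L^4}\le C$, relations \eqref{eq:delta} and \eqref{eq:indep} give $\limsup_i\|D_i\|_{L^4}\le C$. This is the second bound in \eqref{eq:moments}.

\section{Proof of Theorem~\ref{th:rates}}\label{app:rates}

After a permutation of coordinates,
\[
\mathcal F=(S^\T\otimes I)\,\diag\{I-\nu K_{k\ell}\}+O(\nu^2),\qquad K_{k\ell}\defeq\bar m_kH_k\otimes I+I\otimes\bar m_\ell H_\ell.
\]
The matrix $\sum p_{k\ell}K_{k\ell}=H\otimes I+I\otimes H$ is symmetric. Write it as $U_0\Lambda U_0^\T$ with $U_0$ orthogonal and $\Lambda$ diagonal. Also write $S^\T=U\diag\{1,J\}U^{-1}$, where the first column of $U$ is $\one$ and the first row of $U^{-1}$ is $p^\T$. Since $\rho(J)<1$, we can scale the Jordan blocks, independently of $\nu$, so that the maximum absolute row sum of $J$ is $1-3\eta$ for some $\eta>0$. Conjugation by $U\otimes U_0$ turns $\mathcal F$ into
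\[
\begin{bmatrix}I-\nu\Lambda+O(\nu^2)&O(\nu)\\ O(\nu)&J\otimes I+O(\nu)\end{bmatrix}.
\]
A block-diagonal similarity multiplies the upper-right block by $b\nu$ and divides the lower-left block by $b\nu$. Choose the constant $b$ so large that the latter block has absolute row sums at most $\eta$.

For small $\nu$, the Gershgorin discs of the lower rows now lie in $\{|z|\le1-\eta\}$. Those of the upper rows lie within $O(\nu^2)$ of the points $1-\nu\Lambda_{nn}$. The discs near the largest of these points, $1-2\nu\lambda_{\min}(H)$, are disjoint from all the others, so their union contains an eigenvalue. This proves the claim for $\mathcal F$. For $\bar{\mathcal B}$, replace $S$, $p$, $K_{k\ell}$ by $\bar A$, $\bar p$, $\bar m_kH_k$.

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Put $\eps\defeq\sqrt\nu$ and $\omega\defeq\eps^{2\gamma-1}$, so that $\eps\le\eps^\gamma\le\omega$. Fix the agent $k$ and let
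\[
X_{\ell,i}\defeq x_{\ell,i}/\eps,\qquad X_i\defeq X_{k,i},\qquad W_i\defeq1+\max_\ell\|X_{\ell,i}\|.
\]
Define $D_i^\perp$ and $V_i^\perp$ like $D_i$ and $V_i$, but with $\Pi^\perp$ applied inside the norms. They also satisfy \eqref{eq:D}.

Shifting the time origin does not change $\Theta$. By Lemma~\ref{lem:basic}, we may therefore assume that $\varsigma_i\le\nu$ and that $W_i,D_i,V_i$ are bounded by $C$ in $L^4$ at all times. In particular, $\Theta$ is finite. When $\|x_{i-1}\|>1$, the left-hand side of \eqref{eq:cov} is at most $C\|x_{i-1}\|^2$ by the fourth-moment condition. Hence, for all values of $x_{i-1}$,
\begin{gather}
\big\|\E[v_{\ell,i}v_{\ell,i}^\T|\F_{i-1}]-R_\ell-T_\ell(x_{\ell,i-1})\big\|\le C\eps^{2\gamma}W_{i-1}^2,\label{eq:covglobal}\\
\E[V_i^4|\F_{i-1}]\le C(1+\eps W_{i-1})^4,\qquad\E[(V_i^\perp)^2|\F_{i-1}]\le C\eps^{2\gamma}W_{i-1}^2.\label{eq:V}
\end{gather}
From \eqref{eq:err} we also have
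\begin{equation}\label{eq:incr}
\|X_{\ell,i}-X_{\ell,i-1}\|\le\eps(D_{i-1}+V_i).
\end{equation}

\subsection{Decoupling the Disagreement}

Let $B_i\ge0$ be $\F_i$-measurable, with $\|B_i\|_{L^{4/3}}\le C$ and $\|B_i-B_{i-1}\|_{L^{4/3}}\le C\eps$. We claim that
\begin{equation}\label{eq:decouple}
\E[D_iB_i]\le C\,\E B_i+C\eps+o(1),\qquad\E[D_i^\perp B_i]\le C\eps^\gamma+o(1).
\end{equation}
By \eqref{eq:delta}, \eqref{eq:indep}, and H\"older's inequality,
\[
\E[\delta_{j,i}V_jB_i]\le C\theta^{i-j}\big(\E[V_jB_{j-1}]+\eps(i-j+1)\big),
\]
and likewise for $V_j^\perp$. By \eqref{eq:V},
\begin{align*}
\E[V_jB_{j-1}]&\le C\,\E[(1+\eps W_{j-1})B_{j-1}]\le C\,\E B_i+C\eps(i-j+1),\\
\E[V_j^\perp B_{j-1}]&\le C\eps^\gamma\,\E[W_{j-1}B_{j-1}]\le C\eps^\gamma.
\end{align*}
Summing over $j$ in \eqref{eq:D} proves \eqref{eq:decouple}. The choice $B_i=W_i^3$ is admissible by \eqref{eq:incr}. After one more shift of the time origin, we thus have at all times
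\begin{equation}\label{eq:Dperp}
\E[D_i^\perp W_i^3]\le C\eps^\gamma.
\end{equation}

\subsection{Smoothing the Test Function}

Fix $f\in\mathcal C$ and put $\sigma\defeq K\eps$, where $1\le K\le1/\eps$ will be chosen at the end. All constants below are independent of $f$ and $K$. Let $\zeta$ be a standard Gaussian vector, let $\varpi(y)\defeq1+\|y\|$, and define
\[
\Sigma_t\defeq\int_0^te^{-sH}Re^{-sH}ds,\qquad\Xi_t\defeq\Sigma_t+\sigma^2I,\qquad F_t(y)\defeq\E f(e^{-tH}y+\Xi_t^{1/2}\zeta)-\E f(Z+\sigma\zeta)
\]
with $Z$ independent of $\zeta$. Thus $F_t$ is the image of the smooth function $F_0$ under the Ornstein--Uhlenbeck semigroup with generator
\[
\mathcal Lu(y)\defeq-(Hy)^\T\nabla u(y)+\tfrac12\Tr\big(R\nabla^2u(y)\big)
\]
and invariant law $\mathcal N(0,\Sigma)$. Consequently,
\begin{equation}\label{eq:Fprops}
\partial_tF_t=\mathcal LF_t,\qquad\E F_t(Z)=0,\qquad|F_0(y)-f(y)+\E f(Z)|\le C\sigma\varpi(y)^2.
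\end{equation}

The range of $R$ equals that of $\Pi$. Write $\nabla_\parallel\defeq\Pi\nabla$ and $\tau(t)\defeq\min\{t,1\}$. We claim that for $a\ge1$, $b\ge0$, and $a+b\le4$,
\begin{equation}\label{eq:Fder}
\|\nabla^a\nabla_\parallel^bF_t(y)\|\le Ce^{-ct}\,\varpi(y)^2\,\sigma^{1-a}\,(\tau(t)+\sigma^2)^{-b/2}.
\end{equation}
Let one derivative act on $f$. It contributes $Ce^{-ct}\varpi(y)^2$. Let each remaining derivative, along a unit vector $e$, act on the Gaussian density. Up to a constant, it contributes the factor
\[
\|\Xi_t^{-1/2}e^{-tH}e\|=\sup_{h\ne0}\frac{|h^\T e^{-tH}e|}{(h^\T\Xi_th)^{1/2}}\le\frac1\sigma.
\]
It remains to bound this factor by $C\tau(t)^{-1/2}$ when $e=\Pi e$. With $\tau=\tau(t)$, the function $q(s)\defeq h^\T e^{-(t-\tau s)H}e$ solves the differential equation $\prod_{n=1}^M(d/ds-\tau\lambda_n(H))\,q=0$. On the solutions of this equation, $\int_0^1q^2$ is a positive-definite quadratic form in $(q(0),\dots,q^{(M-1)}(0))$ that depends continuously on $\tau\in[0,1]$. By compactness, $q(0)^2\le C\int_0^1q^2$. Since $ee^\T\le CR$, this gives $(h^\T e^{-tH}e)^2\le C\,h^\T\Sigma_th/\tau$, and \eqref{eq:Fder} follows.

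By \eqref{eq:Fprops} and \eqref{eq:Fder}, $|F_t|\le Ce^{-ct}\varpi^3$. We can therefore define
\[
u_t\defeq\int_t^\infty F_s\,ds,\qquad G_t\defeq\|\nabla_\parallel^3u_t\|.
\]
Then $\mathcal Lu_t=-F_t$ and $|u_t|\le Ce^{-ct}\varpi^3$. Integrating \eqref{eq:Fder} gives
\begin{gather}
\|\nabla u_t\|+\|\nabla\nabla_\parallel u_t\|\le Ce^{-ct}\varpi^2,\label{eq:u1}\\
\|\nabla^2u_t\|+\|\nabla\nabla_\parallel^2u_t\|+\|\nabla\nabla_\parallel^3u_t\|\le Ce^{-ct}\varpi^2/\sigma,\label{eq:u2}\\
G_t\le C\chi(t)\varpi^2,\qquad\chi(t)\defeq\int_t^\infty\frac{e^{-cs}\,ds}{\tau(s)+\nu},\qquad\nu\sum_{n\ge0}\chi(n\nu)\le\int_0^\infty\frac{(s+\nu)e^{-cs}}{\tau(s)+\nu}\,ds\le C.\label{eq:u3}
\end{gather}

The value $\chi(0)$ grows like $\log(1/\nu)$. Nevertheless,
\begin{equation}\label{eq:GZ}
\E G_0(Z)\le C.
\end{equation}
To see this, let $u'$ be the derivative of $u_0$ along a unit vector $e=\Pi e$. Differentiating $\mathcal Lu_0=-F_0$ and using \eqref{eq:Fder} and \eqref{eq:u1}, we get
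\[
\tfrac12\big|\Tr(R\nabla^2u')\big|=\big|(He)^\T\nabla u_0+(Hy)^\T\nabla u'-e^\T\nabla F_0\big|\le C\varpi^3.
\]
The Lyapunov equation implies $\ker\Sigma\subseteq\ker R$, so $\Sigma\ge c_1^2R$ for some $c_1>0$. We may thus write $Z=Z'+c_1R^{1/2}\zeta$ with $Z'$ Gaussian and independent of $\zeta$. For $\varphi(\zeta)\defeq u'(Z'+c_1R^{1/2}\zeta)$, two Gaussian integrations by parts give the standard identity
\[
\E\|\nabla^2\varphi\|_F^2+\E\|\nabla\varphi\|^2=\E\big(\Tr\nabla^2\varphi-\zeta^\T\nabla\varphi\big)^2.
\]
The right-hand side is at most $C$ by the preceding display and \eqref{eq:u1}. Since $\nabla^2\varphi=c_1^2R^{1/2}(\nabla^2u')R^{1/2}$, it follows that $\E\|\nabla_\parallel^2u'(Z)\|^2\le C$. Summing over an orthonormal basis of the range of $\Pi$ proves \eqref{eq:GZ}.

\subsection{One Iteration of the Network}

Let $Y_i\defeq\sum_\ell[\phi_{i+1}]_\ell X_{\ell,i}$ and $\eta_i\defeq\sum_\ell[\phi_i]_\ell\,\xi_{\ell,i}$. By \eqref{eq:phi} and \eqref{eq:err}, we have $Y_i=Y_{i-1}-\eps\eta_i$. We claim that
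\begin{equation}\label{eq:onestep}
\Big|\frac1\nu\E[u_t(Y_i)-u_t(Y_{i-1})]+\E F_t(X_{i-1})\Big|\le Ce^{-ct}\omega+C\eps\,\E[(1+D_{i-1})G_t(X_{i-1})].
\end{equation}
Write $u=u_t$, and suppress the factor $e^{-ct}$ that accompanies each use of \eqref{eq:u1} and \eqref{eq:u2}. Drop the index $i-1$ from $X,Y,W,D,D^\perp$ and the index $i$ from $\eta,V,V^\perp$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\frac1\nu[u(Y-\eps\eta)-u(Y)]=-\frac1\eps\,\eta^\T\nabla u(Y)+\frac12\,\eta^\T\nabla^2u(\hat Y)\,\eta
\end{equation}
for some $\hat Y$ between $Y$ and $Y-\eps\eta$. Since $\phi_i$ is a probability vector,
\[
\|Y-X\|\le\eps D,\qquad\|\Pi^\perp(Y-X)\|\le\eps D^\perp,\qquad\|\eta\|\le V,\qquad\|\Pi^\perp\eta\|\le V^\perp.
\]
We move from $X$ to $Y$, or to $\hat Y$, first along the range of $\Pi$ and then along the range of $\Pi^\perp$. On these paths $\varpi$ is at most $CW$ and $C(W+\eps V)$, respectively.

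\emph{First term of \eqref{eq:taylor}.} The vector $Y$ is determined by $\F_{i-1}$ and $\phi_i$. By \eqref{eq:indep} and \eqref{eq:rlip},
\[
\E[\xi_{\ell,i}|\F_{i-1},\phi_i]=\eps\,\bar m_\ell H_\ell X+O\big(\eps^2(D+W^2)\big).
\]
By \eqref{eq:u1} and \eqref{eq:u2}, $\|\nabla u(Y)-\nabla u(X)\|\le CW^2(\eps D+D^\perp)$. Once $\nabla u(Y)$ is replaced by $\nabla u(X)$, the vector $\phi_i$ averages to $\bar p$. The mean of the first term therefore equals $-\E[(HX)^\T\nabla u(X)]$, with an error of at most
\[
C\,\E\big[\eps(D+W^2)W^2+W^3(\eps D+D^\perp)\big]\le C\omega
\]
where we used \eqref{eq:Dperp}.

\emph{Second term of \eqref{eq:taylor}.} First replace $\eta$ by $\Pi\eta$. By \eqref{eq:u1} and \eqref{eq:u2}, the error is at most
\[
C(W+\eps V)^2\big[VV^\perp+(V^\perp)^2/\eps\big]\le C\big[\eps W^2V^2+W^2(V^\perp)^2/\eps+\eps V^4\big],
\]
whose mean is at most $C\omega$ by \eqref{eq:V}.

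Next replace $\hat Y$ by $X$. The error is at most $\mathcal R\defeq V^2\|\nabla_\parallel^2u(\hat Y)-\nabla_\parallel^2u(X)\|$. On the event $\mathcal E\defeq\{\eps W\le1,\ \eps V\le1\}$, expand $\nabla_\parallel^2u$ to first order on the first leg of the path, and use the mean-value inequality on the second leg. By \eqref{eq:u2},
\[
\mathcal R\le CV^2\big[\eps(D+V)G_t(X)+\eps W^2(D+V)^2+W^2(D^\perp+V^\perp)\big].
\]
When $\eps W\le1$, relation \eqref{eq:V} gives $\E[V^4|\F_{i-1}]\le C$ and $\E[V^2V^\perp|\F_{i-1}]\le C\eps^\gamma W$. Together with \eqref{eq:Dperp}, this yields
\[
\E[\mathcal R\,1_{\mathcal E}]\le C\eps\,\E[(1+D)G_t(X)]+C\omega.
\]
Outside $\mathcal E$ we use \eqref{eq:u1}, which gives $\mathcal R\le C(V^2W^2+\eps^2V^4)$. If $\eps W>1$, then $\E[V^2|\F_{i-1}]\le C\eps^2W^2$. If $\eps W\le1<\eps V$, then $V^2\le\eps^2V^4$ and $\E[V^4|\F_{i-1}]\le C$. In both cases the contribution to $\E\mathcal R$ is at most $C\eps^2$.

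We are left with $\frac12\E[\eta^\T\Pi\nabla^2u(X)\Pi\eta]$. By \eqref{eq:phi}, \eqref{eq:indep}, and \eqref{eq:covglobal},
\[
\E[\eta\eta^\T|\F_{i-1}]=\sum_{k',\ell'}p_{k'\ell'}\,\E[\xi_{k',i}\xi_{\ell',i}^\T|\F_{i-1}]=R+O(\omega W^2).
\]
Since $\Pi R\Pi=R$ and $\|\nabla_\parallel^2u(X)\|\le CW^2$, the remaining term is $\frac12\E\Tr(R\nabla^2u(X))+O(\omega)$. Adding the two terms and using $\mathcal Lu_t=-F_t$ proves \eqref{eq:onestep}.

\subsection{Closing the Estimate}

We first bound $U_i\defeq\E u_0(Y_i)$. With $t_j\defeq(i-j)\nu$, telescoping gives
\[
U_i=\E u_{i\nu}(Y_0)+\sum_{j=1}^i\Big(\E[u_{t_j}(Y_j)-u_{t_j}(Y_{j-1})]+\int_{t_j}^{t_j+\nu}\E F_s(Y_{j-1})\,ds\Big).
\]
By \eqref{eq:Fprops} and \eqref{eq:Fder}, we have $\|\nabla F_s\|\le Ce^{-cs}\varpi^2$ and $|\partial_sF_s|\le Ce^{-cs}\varpi^3/\eps$. The integrand therefore differs from $\E F_{t_j}(X_{j-1})$ by at most $C\eps e^{-ct_j}$. Using \eqref{eq:onestep} and \eqref{eq:u3}, we obtain
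\begin{equation}\label{eq:U}
|U_i|\le Ce^{-c\nu i}+C\nu\sum_{j=1}^i\big[\omega e^{-ct_j}+\eps\chi(t_j)\big]\le C\omega+o(1).
\end{equation}

Now take the running average of \eqref{eq:onestep} with $t=0$. Summation by parts and \eqref{eq:U} give
\[
\lambda\sum_{j=1}^i(1-\lambda\nu)^{i-j}(U_j-U_{j-1})=\lambda\big[U_i-(1-\lambda\nu)^iU_0-\langle U\rangle_i\big]=O(\omega)+o(1).
\]
By \eqref{eq:u2}, the function $\sigma G_0/C$ belongs to $\mathcal C$ and is at most $\varpi^2$. In view of \eqref{eq:incr}, we may take $B_i=\eps G_0(X_i)$ in \eqref{eq:decouple}, which gives $\E[D_iG_0(X_i)]\le C\,\E G_0(X_i)+C+o(1)$. Combining these facts with \eqref{eq:Fprops},
\[
\limsup_{i\to\infty}\big|\langle\E f(X)\rangle_i-\E f(Z)\big|\le CK\omega+C\eps\limsup_{i\to\infty}\langle\E G_0(X)\rangle_i.
\]
Apply the definition of $\Theta$ to $\sigma G_0/C\in\mathcal C$. By \eqref{eq:GZ}, the last limit superior is at most $C+C\Theta/(K\eps)$. Taking the supremum over $f$, we arrive at
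\[
\Theta\le C_1K\omega+C_1\Theta/K
\]
where $C_1\ge1$ does not depend on $K$. Choose $K=2C_1$, which is allowed for small $\nu$. Since $\Theta$ is finite, $\Theta\le4C_1^2\,\omega$.

\section{Proof of Theorem~\ref{th:msd}}\label{app:msd}

We keep the time origin of Appendix~\ref{app:gauss}. Let $Q_{k\ell,i}\defeq\E x_{k,i}x_{\ell,i}^\T$ and $\bar Q_i\defeq\sum p_{k\ell}Q_{k\ell,i}$. From \eqref{eq:err} and $Sp=p$,
\begin{equation}\label{eq:Qrec}
Q_{k\ell,i}=\sum_{k',\ell'}S_{k'\ell',k\ell}\,(Q_{k'\ell',i-1}+E_{k'\ell',i}),\qquad\bar Q_i=\bar Q_{i-1}+\sum_{k,\ell}p_{k\ell}E_{k\ell,i}
\end{equation}
where, writing $x_k$ for $x_{k,i-1}$,
\begin{align}
E_{k\ell,i}\defeq{}&-\nu\bar m_k\E[g_k(x_k)x_\ell^\T]-\nu\bar m_\ell\E[x_kg_\ell(x_\ell)^\T]\nonumber\\
&+\nu^2\,\E[m_k(i)m_\ell(i)]\,\E[g_k(x_k)g_\ell(x_\ell)^\T]+\nu^2\,1_{\{k=\ell\}}\bar m_k^{(2)}\,\E[v_{k,i}v_{k,i}^\T].\label{eq:E}
\end{align}
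We have $E_{k\ell,i}=O(\nu^2)$, and $S^n\to p\one^\T$ geometrically. Iterating \eqref{eq:Qrec} therefore gives, for large $i$,
\begin{equation}\label{eq:Qdev}
Q_{k\ell,i}-\bar Q_i=\sum_{n=1}^i\sum_{k',\ell'}\big([S^n]_{k'\ell',k\ell}-p_{k'\ell'}\big)E_{k'\ell',i-n+1}+o(1)=O(\nu^2).
\end{equation}
By \eqref{eq:rlip} and \eqref{eq:moments}, replacing $r_k(x_k)x_\ell^\T$ with $r_k(x_1)x_1^\T$ changes its mean by $O(\nu^2)$. Using also \eqref{eq:Qdev} and \eqref{eq:covglobal}, we get
\begin{align*}
\E[g_k(x_k)x_\ell^\T]&=H_k\bar Q_{i-1}+\E[r_k(x_1)x_1^\T]+O(\nu^2),\\
\E[v_{k,i}v_{k,i}^\T]&=R_k+\E T_k(x_1)+O(\nu^\gamma).
\end{align*}
The third term in \eqref{eq:E} is $O(\nu^3)$.

Let $h$ be a unit eigenvector of $H$ with eigenvalue $\lambda_h$, and define
\[
\varphi_h(x)\defeq\nu\,h^\T T(x)h-2\,(h^\T r(x))\,(h^\T x).
\]
For large $i$, the second relation in \eqref{eq:Qrec} becomes
\[
h^\T\bar Q_ih=(1-2\nu\lambda_h)\,h^\T\bar Q_{i-1}h+\nu^2h^\T Rh+\nu\,\E\varphi_h(x_{1,i-1})+O(\nu^{2+\gamma}).
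\]
Solving this scalar recursion, with $\lambda=2\lambda_h$ in \eqref{eq:avg}, gives
\[
h^\T\bar Q_ih=\frac1{2\lambda_h}\Big(\nu\,h^\T Rh+\langle\E\varphi_h(x_{1,\cdot})\rangle_i\Big)+O(\nu^{1+\gamma})+o(1).
\]
By \eqref{eq:rlip} and the Lipschitz property of $T$, the function $y\mapsto\varphi_h(\sqrt\nu\,y)/(C\nu^{3/2})$ belongs to $\mathcal C$. By Lemma~\ref{lem:gauss}, the running average equals $\E\varphi_h(z)+O(\nu^{3/2}\nu^{\gamma-1/2})+o(1)$. Summing over an orthonormal basis of eigenvectors gives $\Tr\bar Q_i=\Psi(\nu)+O(\nu^{1+\gamma})+o(1)$. Finally, $\E\|x_{k,i}\|^2=\Tr\bar Q_i+O(\nu^2)$ by \eqref{eq:Qdev}.

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

Take $N=2$, $M=1$, $w^o=0$, $m_k(i)=1$, and zero initial iterates. For an irrational $\beta\in(0,1)$, let
\[
A_i=\frac12\begin{bmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{bmatrix},\qquad\pi_i=\frac12\begin{bmatrix}1\\1\end{bmatrix}.
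\]
Condition \eqref{eq:match} holds. The noises of the two agents are conditionally independent.

\emph{Rates.} Let $H_1=3/2$ and $H_2=1/2$. Then $\bar B=1-\nu$, while $\bar{\mathcal B}$ is similar to
\[
\begin{bmatrix}1-\nu&-\nu/2\\-\beta\nu/2&\beta(1-\nu)\end{bmatrix},\qquad\text{so that}\qquad\rho(\bar{\mathcal B})=1-\nu+\frac{\beta\nu^2}{4(1-\beta)}+O(\nu^3).
\]
The mean-square rates are the squares of the mean rates. Both gaps have exact order $\nu^2$.

\emph{MSD for $\gamma_v\ge2$.} Let $J_k(w)=w^2/2$, with additive standard Gaussian noise. The average $\bar x_i$ of the two errors has the same distribution as the centralized error. The gap is the limiting variance of half their difference, which equals $\frac12\nu^2\beta^2/[1-\beta^2(1-\nu)^2]$.

\emph{MSD for $\gamma_v<2$.} Keep these costs and let $\nu$ be rational. At a rational iterate, let the noise be $\pm1$ with equal probabilities. At an irrational iterate $x$, let it be zero-mean Gaussian with variance $1+\min\{|x|^{\gamma_v},1\}$. Assumption~\ref{as:noise} holds with $R_k=1$ and $T_k=0$. The centralized iterate stays rational, so $\MSD^{\cent}=\nu/(4-2\nu)$.

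The network iterates are $\frac12(\psi_{1,i}+\psi_{2,i})\pm\frac\beta2(\psi_{1,i}-\psi_{2,i})$. While both are rational, the event $\psi_{1,i}\ne\psi_{2,i}$ has conditional probability at least $1/2$, and it makes both irrational. They then remain irrational almost surely. By the symmetry between the agents, $\E x_{1,i}^2\ge\E\bar x_i^2$ and
\[
\E\bar x_i^2=(1-\nu)^2\,\E\bar x_{i-1}^2+\frac{\nu^2}2\Big(1+\E\min\{|x_{1,i-1}|^{\gamma_v},1\}+o(1)\Big).
\]
For large $i$ we thus have $\E x_{1,i}^2\ge\nu/4$, and $\E x_{1,i}^4\le C\nu^2$ by \eqref{eq:moments}. The Paley--Zygmund inequality gives $\Pr(x_{1,i}^2\ge\nu/8)\ge c$. The last expectation in the recursion is therefore at least $c\nu^{\gamma_v/2}$, and $\MSD_1^{\dist}-\MSD^{\cent}\ge c\nu^{1+\gamma_v/2}$.

\section{Proof of Part 1 of Theorem~\ref{th:converse}}\label{app:converse}

Indices are taken modulo 5. Let $I_j\defeq\{j-1,j,j+1\}$, $b_j\defeq4e_{j-1}+7e_j+4e_{j+1}$, and $\Lambda\defeq\diag\{1,2,3,4,5\}$. Let $\pi^{(j)}$ be $\Lambda b_j$ normalized to unit sum. These five vectors are
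\[
\tfrac1{35}(7,8,0,0,20),\quad\tfrac1{30}(4,14,12,0,0),\quad\tfrac1{45}(0,8,21,16,0),\quad\tfrac1{60}(0,0,12,28,20),\quad\tfrac1{55}(4,0,0,16,35).
\]
None is a rearrangement of another. They form a basis, because the circulant matrix with columns $b_j$ has eigenvalues $7+8\cos(2\pi n/5)>0$. The batch solution picks one of them uniformly at random at each iteration. It is primitive, since any two indices lie in a common $I_j$.

\emph{A quadratic form that vanishes only at the $b_j$.} Let $\cos\vartheta=7/8$ and $\mathrm i=\sqrt{-1}$, and define
\[
q(y)\defeq\sum_j\Big(y_j^2-\tfrac74\,y_jy_{j+1}+\tfrac{17}{16}\,y_jy_{j+2}\Big),\qquad q_j(y)\defeq\Big|\sum_{d=-2}^2(-1)^de^{\mathrm id\vartheta}y_{j+d}\Big|^2.
\]
The form $q$ belongs to the family in \cite{Hildebrand}. We verify the properties we need with a certificate of the type studied in \cite{DDGH}. Since $\cos2\vartheta=\frac{17}{32}$, $\cos3\vartheta=\frac7{128}$, and $\cos4\vartheta=-\frac{223}{512}$,
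\[
q(y)-q_j(y)=\tfrac{75}{64}\,(y_{j-2}y_{j+1}+y_{j-1}y_{j+2})-\tfrac{225}{256}\,y_{j-2}y_{j+2}.
\]
Multiplying by $y_j$ and summing over $j$ gives
\[
(\one^\T y)\,q(y)=\sum_jy_j\,q_j(y)+\tfrac{375}{256}\sum_jy_jy_{j+2}y_{j+3}.
\]
Hence $q(y)\ge0$ for $y\ge0$. If also $q(y)=0$, the support of $y$ contains no set $\{j,j+2,j+3\}$, so it lies in some $I_j$. For such $y$,
\[
q(y)=q_j(y)=\big(y_j-\tfrac78(y_{j-1}+y_{j+1})\big)^2+\tfrac{15}{64}\,(y_{j+1}-y_{j-1})^2.
\]
The nonnegative zeros of $q$ are therefore exactly the nonnegative multiples of the $b_j$.

\emph{Consequence for the network.} Under \eqref{eq:match}, the relation $Sp=p$ reads $\E[A_iP_pA_i^\T]=P_p$ with $P_p=\frac15\sum_j\pi^{(j)}\pi^{(j)\T}$. Since $q$ is a quadratic form,
\[
\sum_j\E\,q(\Lambda^{-1}A_i\pi^{(j)})=\sum_jq(\Lambda^{-1}\pi^{(j)})=0.
\]
Each $A_i\pi^{(j)}$ is a probability vector, so every term on the left vanishes. Thus almost every realization $A$ of $A_i$ satisfies $A\pi^{(j)}=\pi^{(s(j))}$ for all $j$, for some map $s$ of the indices. Comparing the sets of $j$ for which the $k$-th entries of the two sides are positive gives
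\[
s^{-1}(I_k)=\bigcup_{\ell:\,a_{k\ell}>0}I_\ell.
\]
Each of these five sets is empty or has at least three elements, and their sizes add up to 15.

If none is empty, all have exactly three elements, so each row of $A$ has one positive entry. Being left-stochastic, $A$ is then a permutation matrix. Since no $\pi^{(j)}$ is a rearrangement of another, $s$ is the identity and $A=I$.

If $s^{-1}(I_k)$ is empty, then $s$ takes only the values $k+2$ and $k+3$. Their preimages are $s^{-1}(I_{k+1})$ and $s^{-1}(I_{k-1})$. These are disjoint, so they cannot both have three or more elements. Hence $s$ is constant, and $A=\pi^{(j)}\one^\T$ for some $j$.

It follows that $\bar A=(1-t)I+t\,y\one^\T$ for some $t\in[0,1]$ and some probability vector $y$. Primitivity forces $t>0$, and then $\bar A\bar p=\bar p$ forces $y=\bar p$. All entries of $\bar A$ are positive.

\section{Proof of Theorem~\ref{th:mse}}\label{app:mse}

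For MSE costs, \eqref{eq:Qrec} is an affine recursion whose linear part is $\mathcal F+O(\nu^2)$. It is stable by the argument in Appendix~\ref{app:rates}, so the limits $Q_{k\ell}$, $\bar Q$, and $E_{k\ell}$ exist, and $\sum p_{k\ell}E_{k\ell}=0$. Together with \eqref{eq:Qdev}, this gives $H\bar Q+\bar QH=\nu R+O(\nu^2)$, and hence $Q_{k\ell}=\nu\Sigma+O(\nu^2)$. Then \eqref{eq:E} gives $E_{k\ell}=\nu^2\Omega_{k\ell}+O(\nu^3)$, and \eqref{eq:Qdev} sharpens to
\begin{equation}\label{eq:Qfine}
Q_{k\ell}=\bar Q+\nu^2\Delta_{k\ell}+O(\nu^3).
\end{equation}
Substituting into $\sum p_{k\ell}E_{k\ell}=0$ yields
\[
H\bar Q+\bar QH+\nu^2\sum_{k,\ell}p_{k\ell}\big(\bar m_kH_k\Delta_{k\ell}+\bar m_\ell\Delta_{k\ell}H_\ell\big)=\nu R+\nu^2R'+O(\nu^3).
\]
The matrix $R'$ comes from evaluating the last two terms of \eqref{eq:E} at $Q_{k\ell}=\nu\Sigma$, so it depends on the combination weights only through $p$. The centralized solution satisfies the same equation with $\Delta_{k\ell}=0$, because its matrix $S$ is $p\one^\T$. Subtract the two equations, multiply by $H^{-1}/2$, and take traces. Using $\Delta_{\ell k}=\Delta_{k\ell}^\T$ and \eqref{eq:Qfine}, we obtain \eqref{eq:Gamma}.

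Now suppose $\bar m_kH_k=H$ for all $k$. The sum in \eqref{eq:Gamma} vanishes, because $S^np=p$ implies $\sum p_{k\ell}\Delta_{k\ell}=0$. Moreover, $\Omega_{k\ell}=1_{\{k=\ell\}}\bar m_k^{(2)}R_k-R$, and the constant $R$ does not contribute to $\Delta_{kk}$. Therefore
\[
\sum_k\bar p_k\Gamma_k=\sum_{n=1}^\infty\sum_{k'}\bar m_{k'}^{(2)}\Tr(R_{k'})\Big(\sum_k\bar p_k[S^n]_{k'k',kk}-p_{k'k'}\Big).
\]
Since $S^np=p$, the bracket equals $\frac12\sum_{k,\ell}p_{k\ell}\,\E\big([\Phi_{1,n}]_{k'k}-[\Phi_{1,n}]_{k'\ell}\big)^2\ge0$. Keeping only the term $n=1$ gives \eqref{eq:lower}.

\end{document}
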